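# Two People Can Steer a Deep Network: The Critical Mass of Collective Action under Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

How many people does it take to control a learning algorithm? For gradient descent on a deep network that fits its training data, we prove that two suffice. The two members of the collective keep their inputs fixed and vary only their own labels, within arbitrarily short intervals. Their weight $\alpha$ in the training loss may be arbitrarily small. Even so, they can drive all of the network's parameters arbitrarily close to any regular model that fits the data, and the change persists after they stop. The theorem covers tanh networks of any depth whose last hidden layer is slightly wider than the training set. It holds for arbitrary labels of the other users, and for almost all member inputs and starting models. The number of rounds is $O(1/\alpha)$, with a constant that we do not bound in terms of network size. On this time scale one person has no lasting effect, and against a kernel method no collective has one. With weight decay $\lambda$, the critical mass is $\Theta(\lambda)$. The proof uses the Ax–Schanuel theorem to show that the projected gradients of two training examples are bracket generating on the manifold of interpolating models.

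## 1 Introduction

People who supply data to a platform can coordinate in order to influence the model that it trains. Hardt, Mazumdar, Mendler-Dünner and Zrnic (2023) formalized this as *algorithmic collective action*. They asked for the *critical mass*: the least share of the data with which a collective can reach its goal.

For Bayes optimal classifiers and convex learners, they bound the critical mass by simple properties of the data. For nonconvex learning by gradient descent, their guarantee is conditional. The collective must find data whose gradient cancels that of everyone else and also points toward the target. This gets harder as the collective shrinks, and it presumes the ability to produce gradients in essentially any direction.

A few real participants lack that ability. If they can change only their labels, then $k$ of them command $k$ numbers per round, while the model may have millions of parameters. It is natural to expect them to control at most $k$ degrees of freedom. This is correct for models that are linear in their parameters. We show that it fails completely for neural networks.

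### 1.1 Our contribution

We keep the adaptive interaction model of Hardt et al. and give the collective far less power within it.

**Control by two members.** Two members who make arbitrarily small changes to their own labels can steer a deep tanh network to any regular model that fits the data (Theorem 2). The fit to the other users remains almost perfect throughout. The members can then return to their true labels, and the new model stays. In particular, they can plant or erase a signal on inputs that never occur in the training data (Corollary 3). They can also reach the target with binary labels, or against stochastic gradient descent (Proposition 4).

**Limits and critical mass.** Two members need $O(1/\alpha)$ rounds, whereas one member needs $\Omega(1/\alpha^2)$ rounds to leave the vicinity of a single curve (Proposition 5). Without regularization the critical mass is zero. With weight decay $\lambda$ it is of order exactly $\lambda$ (Theorem 6).

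**Technique.** Each member can push the model along one vector field on the manifold of models that fit the other users. We prove that the Lie brackets of these two fields span the whole tangent space, outside a set of codimension two (Theorem 1). The main step is to show that, while the first member moves the model, the activations of the second member are algebraically independent over the linearized dynamics. This makes one scalar control as effective as a separate control for each weight above the first layer.

### 1.2 Related work

Later work on collective action treats finite samples (Gauthier, Bach and Jordan, 2025) and several collectives (Battiloro et al., 2026). In data poisoning, Farhadkhani et al. (2022) relate poisoned data to gradient attacks for convex learners, and Lu, Kamath and Yu (2023) give thresholds for reaching a target model with a fixed poisoned set. One participant who submits arbitrary gradients can control their average (Blanchard et al., 2017). Experiments show that networks can be manipulated through labels (Jha, Hayase and Oh, 2023), through data order (Shumailov et al., 2021), and with a nearly constant number of documents (Souly et al., 2025). Iterative machine teaching also steers a gradient learner, by optimal control (Lessard, Zhang and Zhu, 2019) or by synthesizing labels across a training set (Liu et al., 2021). We know of no earlier theorem that gives control of all parameters through a bounded number of labels.

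The closest work in method applies Lie brackets to training dynamics. Li, Wang and Arora (2022) derive effective dynamics on the manifold of minimizers, and our Lemma 11 is an elementary instance of that reduction. Li, Wang, Lee and Arora (2022) relate vanishing brackets to mirror descent. Marcotte, Gribonval and Peyré (2023) count conservation laws through the Lie algebra that gradients generate when the data are arbitrary. Here only two gradients are available, and both are projected by the remaining data. Cuchiero, Larsson and Teichmann (2020) and Marcotte and Bruna (2026) use Lie rank conditions to steer inputs through the layers of a network, which is a different control system.

Several ingredients are borrowed. Linearizing along a reference trajectory is standard in control theory (Coron, 2007). The minimization in Lemma 9 is the predimension argument of Hrushovski and Zilber (Zilber, 2005). Lemma 10(b) is a deep version of a result of Fukumizu (1996), and our connectivity argument is in the spirit of Nguyen (2019).

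## 2 Problem formulation

The firm trains a network with $L\ge1$ hidden layers of widths $m_1,\dots,m_L$:
$$h^0=x\in\mathbb R^d,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\tanh z^\ell,\qquad f(x;\theta)=a\cdot h^L .$$
All parameters are trained. We write $\theta=(\omega,a)\in\mathbb R^p$, where $\omega$ collects the hidden layers, and we set $m=m_L$.

The base distribution $\mathcal P_0$ is uniform on examples $(x_i,y_i)_{i\le n}$ with arbitrary real labels. Throughout, we assume the following:

- The input dimension $d$ and all widths are at least $2$, and $m\ge n+3$.
- The inputs $x_i$ are distinct and do not all lie in one affine hyperplane.

Member $r\in\{1,2\}$ of the collective has a fixed input $\xi_r$ and a bounded open interval $I_r$ of feasible labels. For example, $I_r$ may be a tiny interval around the member's true label. In round $t$ the member reports $y_{r,t}\in I_r$. Let $\mathcal P_t^*$ be uniform on the members' current examples. The firm observes
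$$\mathcal P_t=\alpha\mathcal P_t^*+(1-\alpha)\mathcal P_0,\qquad 0<\alpha\le\tfrac12 ,$$
and updates its model by
$$\theta_{t+1}=\theta_t-\eta\Big(\mathbb E_{(x,y)\sim\mathcal P_t}\big[(f(x;\theta_t)-y)\nabla f(x;\theta_t)\big]+\lambda\theta_t\Big).$$
Gradients are taken in $\theta$. Weighting all examples equally corresponds to $\alpha=2/(n+2)$. The weight decay $\lambda$ is zero except in Section 4.2. The collective knows $\mathcal P_0$ and observes the iterates.

Let $H(\omega)$ be the $n\times m$ matrix with rows $h^L(x_i)$. The set
$$M=\{\theta:\ \operatorname{rank}H(\omega)=n,\ H(\omega)a=(y_i)_{i\le n}\}$$
of models that fit the other users is an analytic manifold of dimension $p-n$. Let $P(\theta)$ be the orthogonal projection onto its tangent space $T_\theta M$.

**Definition 1 (Feasible targets).** A model is *regular* if the vectors $h^L(x)$ of the $n+2$ training inputs are linearly independent. The set $\mathcal T$ of *feasible targets* consists of the regular $\theta\in M$ with $f(\xi_r;\theta)\in I_r$ for $r=1,2$.

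At a regular stationary point every residual vanishes. Hence $\mathcal T$ is exactly the set of regular models at which training can rest under constant feasible labels.

**Definition 2 (Critical mass).** The critical mass $\alpha^*$ for a target $\theta^*$ and accuracy $\varepsilon$ is the infimum of those $\alpha$ for which some strategy achieves $\|\theta_t-\theta^*\|\le\varepsilon$ for all large $t$.

## 3 Collective action in deep networks

### 3.1 Reaching a target model

A member who reports the model's current prediction contributes no gradient. By reporting slightly more, the member pushes the model along $\nabla f(\xi_r;\theta)$. The other users then undo the part of this push that is normal to $M$. What remains is the vector field
$$Y_r(\theta)=P(\theta)\nabla f(\xi_r;\theta).$$

**Steering strategy.** Fix an amplitude $\kappa>0$ and a piecewise constant schedule $u_1(s),u_2(s)\in\{-1,0,1\}$. The members report
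$$y_{r,t}=f(\xi_r;\theta_t)+\kappa\,u_r(\rho t),\qquad\text{where }\rho=\alpha\eta\kappa/2 .$$

For small $\kappa$, the model follows $d\theta/ds=u_1Y_1+u_2Y_2$. A short cycle of pushes along $Y_1,Y_2,-Y_1,-Y_2$ displaces it along the Lie bracket $[Y_1,Y_2]$, and nested cycles give iterated brackets. Let $\mathcal L(\theta)\subseteq T_\theta M$ be the span of $Y_1$, $Y_2$ and all their iterated brackets at $\theta$.

**Theorem 1.** *For Lebesgue almost every $(\xi_1,\xi_2)$, the set $Z=\{\theta\in M:\mathcal L(\theta)\ne T_\theta M\}$ is a closed analytic subset of $M$ of codimension at least two.*

Some exceptional set is unavoidable, since two identical neurons remain identical under any data. Codimension two matters because such a set cannot form a wall between the starting model and the target. From now on we fix $(\xi_1,\xi_2)$ as in Theorem 1, distinct from each other and from the $x_i$.

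**Theorem 2.** *Let $I_1,I_2$ be any bounded open intervals. Let $\theta_0\in\mathcal T\setminus Z$, $\theta^*\in\mathcal T$ and $\varepsilon>0$. There are $\eta_0,C>0$ such that, for every $\alpha\in(0,\frac12]$ and $\eta\le\eta_0$, a steering strategy with feasible labels achieves the following at some time $T\le C/(\alpha\eta)$.*

1. *The model satisfies $\|\theta_T-\theta^*\|\le\varepsilon$.*
2. *For all $i\le n$ and $t\le T$, we have $|f(x_i;\theta_t)-y_i|\le\varepsilon\alpha$.*
3. *If the members report the constant labels $f(\xi_r;\theta^*)$ from time $T$ on, the iterates stay within $\varepsilon$ of $\theta^*$ and converge to a model that fits all $n+2$ examples.*

*In particular, the critical mass is zero.*

The hypothesis on $\theta_0$ also covers starting models that fit the members exactly. By Fubini's theorem, for almost every pair of true labels, almost every regular model that fits all $n+2$ examples lies outside $Z$.

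### 3.2 Planting and erasing a signal

**Corollary 3.** *Let $x'_1,\dots,x'_N$ be distinct inputs outside the training set, and let $v_1,\dots,v_N$ be any reals. Suppose that $m\ge n+N+2$ and that each $I_r$ contains the true label of member $r$. From any $\theta_0\in\mathcal T\setminus Z$, for any $\alpha$ and all small $\eta$, the members can make training converge to a model that fits all true labels and satisfies $|f(x'_k;\theta)-v_k|\le\varepsilon$ for every $k$.*

To plant a signal $g$ with target label $y^*$, take $x'_i=g(x_i)$ and $v_i=y^*$. To erase a signal, take $v_i=y_i$ instead. If the points $g(x_i)$ are distinct and new, both goals are met on all of $\mathcal P_0$, although no training example ever carries the signal.

### 3.3 Binary labels and stochastic gradients

**Proposition 4.** *Part 1 of Theorem 2 remains true, with different constants, in each of these settings.*

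*(a) Each member may report only the two endpoints of $I_r$.*

*(b) The firm uses one fresh sample from $\mathcal P_t$ in each round. The conclusion then holds with probability at least $1-\varepsilon$.*

With $I_r=(-1,1)$, part (a) says that two users who toggle a binary rating can steer the network.

## 4 Limits of collective action

### 4.1 Linear models and lone members

Suppose that $f(x;\theta)=\langle\theta,\varphi(x)\rangle$, as in a kernel method or a network linearized at initialization. Then $\theta_t-\theta_0$ lies in the span of the training features. If $\theta_t$ and $\theta_0$ agree on the training inputs, they are therefore equal. So no collective that changes only labels, whatever its size, has an effect that outlasts its changes to the training predictions.

In a neural network, a lone member faces a similar obstacle for a long time.

**Proposition 5.** *Consider a single member with input $\xi$, and let $\theta_0\in M$ satisfy $P(\theta_0)\nabla f(\xi;\theta_0)\ne0$. Let its label interval be a sufficiently short interval around $f(\xi;\theta_0)$. There are a constant $C$ and a compact arc $\Gamma\subset M$ through $\theta_0$, on which $f(\xi;\cdot)$ is injective, such that for all small $\alpha,\eta$ every strategy satisfies*
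$$\operatorname{dist}(\theta_t,\Gamma)\le C(\alpha+\alpha^2\eta t)\qquad\text{for } t\le 1/(C\alpha^2\eta).$$

Thus, within $O(1/(\alpha\eta))$ rounds, a lone member who restores its own prediction also restores the whole model, up to $O(\alpha)$. On this time scale, two is the least number of members for which Theorem 2 can hold.

### 4.2 Weight decay

Weight decay pulls the model along $M$, and the collective must keep working against it.

**Theorem 6.** *Let $\theta_0\in\mathcal T\setminus Z$, and let $\theta^*\in\mathcal T$ satisfy $P(\theta^*)\theta^*\neq0$. For every sufficiently small $\varepsilon$ there are $c,C,\lambda_0,\eta_0>0$ such that, for all $\lambda\le\lambda_0$ and $\eta\le\eta_0$,*
$$c\lambda\le\alpha^*\le C\lambda .$$
*The lower bound holds for any number of members whose inputs and labels lie in a fixed bounded set.*

The condition on $\theta^*$ holds almost everywhere, since it can fail only when $a$ lies in the row space of $H$.

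## 5 Discussion

For the networks studied here, the other users' data determine the manifold on which the model lies, but they offer no resistance to motion along it. Two people can choose the point on that manifold. A small weight $\alpha$ only slows them down, and a positive critical mass appears once the firm regularizes. Since the members end on their true labels, the final dataset holds no record of their action.

Our results establish what is reachable and do not provide an efficient attack. The constants $C$ and $\eta_0$ depend on the network, the data, the label intervals, the endpoints and the accuracy, and $C$ may be enormous. Planning the schedule requires knowledge of the model and of $\mathcal P_0$. It remains open which goals can be reached in time polynomial in the network size, how much a collective can do with less information, and whether the theorem extends beyond tanh networks with scalar output and squared loss.

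## A Proofs

We use four classical results.

- **Ax (1971).** If $v_1,\dots,v_r$ are holomorphic germs at $0\in\mathbb C$ that vanish at $0$ and are linearly independent over $\mathbb Q$, with $r\ge1$, then $\mathbb C(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
- **Nagano (1966).** For a Lie algebra of analytic vector fields, every point lies on an immersed analytic submanifold whose tangent space, at each of its points, is the span of the fields there.
- **Chow–Rashevskii** (see Coron, 2007). If some vector fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral curves of those fields, run forward or backward.
- **Analytic sets** (Bierstone and Milman, 1988). The common zero set of a family of real analytic functions on a manifold has a locally finite stratification into analytic submanifolds. Its strata of top dimension are relatively open. If its codimension is at least two, removing it leaves a connected manifold connected.

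Write $\tilde x=(x,1)$. Let $D_\nu$ denote the derivative in the parameter direction $\nu$, and let $e_j$ be the coordinate direction of $a_j$. Let $J(\theta)$ be the Jacobian of $(f(x_i;\theta))_{i\le n}$, whose rows span the normal space of $M$. The $a$-block of $J$ is $H$, so **a nonzero normal vector has a nonzero $a$-part**. Also, $M$ is an affine bundle over $\{\omega:\operatorname{rank}H=n\}$.

A *first-layer direction* is a vector $\nu$ supported on $(W^1,b^1)$, viewed as an $m_1\times(d+1)$ matrix. Define the subspace $V(\xi)\subset\mathbb R^p$ by
$$V(\xi)^\perp=\{\text{first-layer directions }\nu\text{ with }\nu\tilde\xi=0\}.$$
Thus $V(\xi)$ leaves all higher layers free and moves each first-layer neuron along $\tilde\xi$.

Call $\theta$ *nondegenerate* if $q^\top W^\ell\ne0$ for all $\ell$ and all nonzero integer vectors $q$, and if no $W^\ell$ with $\ell\ge2$ has a zero column. The degenerate $\omega$ form a countable union of subspaces of codimension at least two.

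### A.1 Independence of activations

**Lemma 7.** *Let $\sigma_1,\dots,\sigma_N$ be nonzero reals with distinct absolute values, and let $z_i\in\mathbb R$. The functions $\tanh(\sigma_is+z_i)$, $\operatorname{sech}^2(\sigma_is+z_i)$ and $s\operatorname{sech}^2(\sigma_is+z_i)$ are linearly independent over $\mathbb R$.*

*Proof.* Take a nontrivial relation. Among the indices that occur in it, let $k$ have the largest $|\sigma_k|$, and write its terms as $c\tanh+(c'+c''s)\operatorname{sech}^2$. All other terms are holomorphic at $s_0=(\mathrm i\pi/2-z_k)/\sigma_k$. The double pole at $s_0$ must vanish, so $c'+c''s_0=0$. As $s_0$ is not real, $c'=c''=0$. The simple pole then gives $c=0$, a contradiction. ∎

**Lemma 8.** *Fix $N$ distinct inputs and $m'\ge N$ neurons of layer $L$. The $N\times m'$ matrix of their activations has rank $N$ for some $\omega$. If $m'\ge N+1$, it has rank $N$ outside an analytic set of codimension at least two.*

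*Proof.* If two inputs are distinct at layer $\ell-1$, their equality at layer $\ell$ imposes $m_\ell\ge2$ independent linear conditions on $W^\ell$. So outside codimension two, the representations $w_1,\dots,w_N$ at layer $L-1$ are distinct. Fix such lower layers.

Choose a direction $v$ for which the numbers $v\cdot\tilde w_i$ are distinct and positive. Lemma 7, applied along $v$, shows that the functions $\beta\mapsto\tanh(\beta\cdot\tilde w_i)$ of one neuron's parameters are linearly independent. This gives the first statement. It also shows that, for each unit vector $\mu\in\mathbb R^N$, orthogonality of one column to $\mu$ is a condition of codimension at least one on that neuron. The neurons vary independently, and $\mu$ ranges over a sphere of dimension $N-1$. Rank deficiency therefore has codimension at least $m'-(N-1)$. ∎

**Lemma 9.** *Let $K$ be a field of meromorphic germs at $\tau=0$, finitely generated over $\mathbb C$. There is a countable set $E$ of germs, depending only on $K$, with the following property. Let $\theta(\tau)$ and $x(\tau)$ be real analytic germs with coordinates in $K$. Suppose that $\theta(0)$ is nondegenerate and that*
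$$q\cdot\big(z^1(\tau)-z^1(0)\big)\notin E\qquad\text{for all nonzero }q\in\mathbb Z^{m_1}.$$
*Then the activations $h^\ell_j(x(\tau);\theta(\tau))$ of all neurons are algebraically independent over $K$.*

*Proof.* For a finite-dimensional $\mathbb Q$-space $E$ of holomorphic germs vanishing at $0$, put
$$K_E=K(v,e^v:v\in E),\qquad \delta(E)=\operatorname{trdeg}(K_E/K)-\dim_{\mathbb Q}E .$$
Ax's theorem gives $\delta(E)\ge-\operatorname{trdeg}(K/\mathbb C)$. Choose $E$ to minimize this integer. By minimality, if germs $v_1,\dots,v_r$ vanishing at $0$ are $\mathbb Q$-independent modulo $E$, then
$$\operatorname{trdeg}\big(K_E(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})/K_E\big)\ge r. \tag{1}$$

We prove two statements by induction on $\ell$. First, the germs $z^k_j-z^k_j(0)$ with $k\le\ell$ are $\mathbb Q$-independent modulo $E$. Second, the activations of layers $1,\dots,\ell$ are algebraically independent over $K_E$.

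The first statement implies the second. Each $z^k_j$ is a polynomial over $K$ in earlier activations, and $e^{2z}=(1+\tanh z)/(1-\tanh z)$. Hence the field in (1) is algebraic over the field generated by $K_E$ and these $r$ activations.

For $\ell=1$, the first statement is the hypothesis. For $\ell\ge2$, a relation must involve layer $\ell$, with some coefficient vector $q\ne0$. It places
$$q\cdot z^\ell=(q^\top W^\ell)\,h^{\ell-1}+q\cdot b^\ell$$
in $K_E(h^1,\dots,h^{\ell-2})$. Since $q^\top W^\ell\ne0$, this contradicts the second statement for $\ell-1$. ∎

By the chain rule, $D_\nu f(x;\theta)$ is a polynomial $Q_\nu$ in the activations. It is given by
$$\zeta^1=\nu_{W^1}x+\nu_{b^1},\qquad \zeta^{\ell+1}=W^{\ell+1}\operatorname{diag}\big(1-(h^\ell_j)^2\big)\zeta^\ell+\nu_{W^{\ell+1}}h^\ell+\nu_{b^{\ell+1}},$$
$$Q_\nu=\sum_j\Big(a_j\big(1-(h^L_j)^2\big)\zeta^L_j+\nu_{a_j}h^L_j\Big).$$

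**Lemma 10.** *(a) Treat the activations as indeterminates, and let $\theta,\nu,x$ have entries in any field of characteristic zero. If $Q_\nu=0$, then $\nu_a=0$. If moreover all $a_j\ne0$ and no $W^\ell$ with $\ell\ge2$ has a zero column, then $\nu$ is a first-layer direction with $\nu\tilde x=0$.*

*(b) For nondegenerate $\theta$, the functions $x\mapsto h^\ell_j(x;\theta)$ are algebraically independent over $\mathbb C(x)$. Consequently, if $D_\nu f(x;\theta)=0$ on an open set of inputs, then $\nu_a=0$. If in addition all $a_j\ne0$, then $\nu=0$.*

*Proof.* (a) The vector $\zeta^\ell$ involves only activations below layer $\ell$. In $Q_\nu$, the coefficient of $h^L_j$ is $\nu_{a_j}$, and that of $(h^L_j)^2$ is $-a_j\zeta^L_j$. So $\nu_a=0$, and $\zeta^L=0$ if all $a_j\neq0$. Next suppose that $\zeta^{\ell+1}=0$. The coefficient of $(h^\ell_j)^2$ is $-\zeta^\ell_j$ times column $j$ of $W^{\ell+1}$. Hence $\zeta^\ell=0$, and then $\nu_{W^{\ell+1}}=0$ and $\nu_{b^{\ell+1}}=0$. Descending to $\zeta^1=0$ proves (a).

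(b) Apply Lemma 9 with $K=\mathbb C(\tau)$, constant $\theta$ and $x(\tau)=x^0+\tau v$. For almost every $v$, none of the germs $\tau\,q^\top W^1v$ lies in $E$. The coefficients of any polynomial relation therefore vanish on almost every line, and so are zero. The remaining assertions follow from (a) over the field $\mathbb C(x)$. ∎

### A.2 Proof of Theorem 1

Call $\xi$ *admissible* if the numbers $|\tilde\xi\cdot\tilde x_i|$ are distinct and nonzero. The admissible inputs form an open set of full measure. The first two claims show that control of $V(\xi)$ already gives control of everything.

**Claim A.1.** *Let $\xi$ be admissible, and let $\nu$ be a first-layer direction with $\nu\tilde x_i\ne0$. Then $D_\nu f(x_i;\cdot)$ does not vanish identically on any neighborhood of $\theta$ in $M\cap(\theta+V(\xi))$.*

*Proof.* Suppose that it does. We have $D_\nu f(x_i)=a\cdot D_\nu h^L(x_i)$, and $a$ can move freely along $\ker H$. So $D_\nu h^L(x_i)$ lies in the row space of $H$. Append it to $H$ as a last row. The resulting matrix has rank at most $n$ for all nearby hidden parameters in $\theta+V(\xi)$. By analyticity, this holds for all hidden parameters in $\theta+V(\xi)$.

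The vectors $h^1(x_k)$ are distinct, because $H$ has rank $n$, and $\zeta^1=\nu\tilde x_i$ is nonzero. Keep the first layer and choose the higher layers generically. Then the vectors $w_k=h^{L-1}(x_k)$ are distinct, and $D_\nu z^L_j(x_i)\ne0$ for some $j$.

Choose $v$ such that the numbers $\sigma_k=v\cdot\tilde w_k$ are nonzero with distinct absolute values. If $L=1$, take $v=\tilde\xi$. Shift the parameters of each neuron $l$ of layer $L$ by $s_lv$, which keeps us in $\theta+V(\xi)$. Column $l$ of the matrix depends only on $s_l$, and its entries are
$$\tanh\big(z^L_l(x_k)+\sigma_ks_l\big)\ \ (k\le n),\qquad (c'_l+c''_ls_l)\operatorname{sech}^2\big(z^L_l(x_i)+\sigma_is_l\big),$$
where $c'_j\ne0$. By Lemma 7, we can choose $n$ columns other than $j$ whose first $n$ entries are linearly independent. By the same lemma, the values of column $j$ span $\mathbb R^{n+1}$. So the matrix attains rank $n+1$, a contradiction. ∎

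**Claim A.2.** *Let $\xi$ be admissible, and let $O\subseteq M$ be a submanifold with $T_\theta O\supseteq P(\theta)V(\xi)$ at each of its points. Then $O$ is open in $M$.*

*Proof.* Write $V=V(\xi)$. Suppose that some nonzero $\nu\in T_\theta M$ is orthogonal to $T_\theta O$. Then $\nu\perp PV$ and $P\nu=\nu$, so $\nu\in V^\perp$.

Let $\pi$ be the orthogonal projection onto $V^\perp$. At every point of $O$ we have $TO\cap V=TM\cap V$, because $TM\cap V\subseteq PV$. This space has dimension $\dim V-n$, since $V$ contains all $a$-directions. Thus $\pi|_O$ has constant rank. By the rank theorem, its fiber through $\theta$ contains a neighborhood of $\theta$ in $M\cap(\theta+V)$, and $\pi(T_{\theta'}O)=\pi(T_\theta O)$ for all $\theta'$ in that neighborhood.

For such $\theta'$, the vector $\nu$ is orthogonal to $T_{\theta'}O$ and hence to $P(\theta')V$. It is also orthogonal to $V$, and therefore to $(I-P(\theta'))V$. The last space is the whole normal space, since no nonzero normal vector is orthogonal to $V$. So $D_\nu f(x_i;\theta')=0$ for every $i$. But $\nu$ is a nonzero first-layer direction and the $\tilde x_i$ span $\mathbb R^{d+1}$. This contradicts Claim A.1. ∎

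Call $\theta\in M$ *generic* if the following hold:

- It is nondegenerate, and all $a_j\ne0$.
- The matrix $H$ has rank $n$ after deleting any one column.
- We have $q\cdot\nabla_{b^1}f(x_i;\theta)\ne0$ for all $i$ and all nonzero $q\in\mathbb Z^{m_1}$.

Almost every $\theta\in M$ is generic. The rank condition follows from Lemma 8, and it makes each $a_j$ nonconstant on the affine fiber. The last condition follows from Claim A.1, applied to the direction that shifts $b^1$ by $q$.

**Claim A.3.** *Let $\theta$ be generic. For almost every $\xi_1$, the integral curve $\theta(\tau)$ of $Y_1$ through $\theta$ has the following property. For every nonzero $q\in\mathbb Z^{m_1}$, the first two derivatives of $q^\top W^1(\tau)$ at $\tau=0$ are linearly independent.*

*Proof.* Fix $q$, and define $\Lambda:\mathbb R^p\to\mathbb R^d$ by $\Lambda v=q^\top(Pv)_{W^1}$. For $w\in\mathbb R^d$, let $q\otimes w$ be the direction that shifts $W^1$ by $qw^\top$.

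We first show that, for each $j$, the vectors $\Lambda e_k$ with $k\ne j$ span $\mathbb R^d$. We have
$$w\cdot\Lambda e_k=-\big(J(q\otimes w)\big)^\top(JJ^\top)^{-1}H_{\cdot k}.$$
If this vanishes for all $k\ne j$, then $J(q\otimes w)=0$. That means $\big(q\cdot\nabla_{b^1}f(x_i)\big)(w\cdot x_i)=0$ for all $i$, so $w=0$.

Now write $h_j=h^L_j(\xi_1)$ and $\gamma_j=\nabla z^L_j(\xi_1)$, so that
$$G:=\nabla f(\xi_1;\theta)=\sum_j\big(h_je_j+a_j(1-h_j^2)\gamma_j\big).$$
The two derivatives in the claim are $A=\Lambda G$ and $B=(D_{PG}\Lambda)G+\Lambda(\nabla^2f)PG$. View them as polynomials in $h_1,\dots,h_m$, with coefficients that are polynomials in $\xi_1$ and the earlier activations. Then
$$B=-2\sum_ja_jh_j(1-h_j^2)\langle\gamma_j,PG\rangle\,\Lambda\gamma_j+B',$$
where $B'$ is a sum of products of two univariate polynomials of degree at most two.

Let $k\ne j$, and consider the monomial $h_j^5h_k$ in $A\wedge B$. The polynomial $A$ has only constant, linear and pure square terms, and $B$ contains neither $h_j^5h_k$ nor $h_j^4h_k$. The coefficient of $h_j^2$ in $A$ and that of $h_j^3h_k$ in $B$ are both multiples of $\Lambda\gamma_j$, so their wedge is zero. Only the pairing of $h_k$ with $h_j^5$ remains. It gives the coefficient
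$$-2a_j^2\,\|P\gamma_j\|^2\;\Lambda e_k\wedge\Lambda\gamma_j .$$

Suppose that $A\wedge B=0$ for all $\xi_1$. By Lemma 10(b), this coefficient vanishes for all $\xi_1$ and all $k\ne j$. The vectors $\Lambda e_k$ span $\mathbb R^d$ and $d\ge2$, so $\Lambda\gamma_j=0$ for all $j$ and $\xi_1$.

Take $w\neq0$ and $\nu=P(q\otimes w)$. Then $\nu\perp\gamma_j$ for all $j$ and $\xi_1$. So the hidden part of $\nu$ is orthogonal to every $\nabla f(\xi_1;\theta)$, and it vanishes by Lemma 10(b). Hence $\|\nu\|^2=\langle\nu,q\otimes w\rangle=0$. This gives $w\cdot\Lambda e_k=0$ for all $k$, a contradiction.

Thus $A\wedge B$ is a nonzero analytic function of $\xi_1$. A countable union over $q$ finishes the proof. ∎

**Claim A.4.** *Let $(\theta,\xi_1)$ be as in Claim A.3. For all $\xi_2$ outside a countable union of affine subspaces of codimension two, $\mathcal L(\theta)\supseteq P(\theta)V(\xi_2)$.*

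*Proof.* Let $\Psi(\tau):T_\theta M\to T_{\theta(\tau)}M$ be the derivative of the flow of $Y_1$. Let $K$ be generated over $\mathbb C$ by the coordinates of $\theta(\tau)$ and the entries of $(\Psi(\tau)^{-1})^*P(\theta)$. This field does not depend on $\xi_2$.

Apply Lemma 9 with $x(\tau)=\xi_2$. For a given $q\ne0$ and a given germ in $E$, the condition that $q\cdot(z^1(\tau)-z^1(0))$ equal this germ imposes two independent affine equations on $\xi_2$, by Claim A.3. So outside a countable union of affine subspaces of codimension two, the activations of $\xi_2$ along $\theta(\tau)$ are algebraically independent over $K$.

Let $\nu_0\in T_\theta M$ be orthogonal to $\mathcal L(\theta)$, and put $\nu(\tau)=(\Psi(\tau)^{-1})^*\nu_0$. This vector is tangent to $M$ and has coordinates in $K$. The Taylor coefficients of $\Psi(\tau)^{-1}Y_2(\theta(\tau))$ are multiples of the brackets $\operatorname{ad}_{Y_1}^kY_2(\theta)$. Therefore
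$$D_{\nu(\tau)}f(\xi_2;\theta(\tau))=\big\langle\nu_0,\Psi(\tau)^{-1}Y_2(\theta(\tau))\big\rangle=0 .$$
By algebraic independence, $Q_{\nu(\tau)}$ is the zero polynomial over $K$. Lemma 10(a) gives $\nu(\tau)\perp V(\xi_2)$. Setting $\tau=0$ shows that $\nu_0\perp PV(\xi_2)$. ∎

We now complete the proof. Let $\mathcal Z$ be the set of triples $(\theta,\xi_1,\xi_2)$ with $\xi_2$ admissible and $\mathcal L(\theta)\ne T_\theta M$. It is defined by the vanishing of analytic minors, so we may stratify it. By Sard's theorem, it suffices to show that no stratum of codimension at most one projects submersively onto $(\xi_1,\xi_2)$ at any point.

Suppose otherwise. Then there is a connected analytic submanifold $S$ of codimension at most one, open in $\mathcal Z$, that projects submersively onto $(\xi_1,\xi_2)$. By Nagano's theorem, $\dim\mathcal L$ is constant on the integral manifold through any point. So for fixed $(\xi_1,\xi_2)$, the integral manifold through a point of $S$ lies locally in $S$. There are two cases.

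*Case 1: the projection of $S$ to $(\theta,\xi_1)$ is a submersion somewhere.* Shrink $S$ so that this holds everywhere and $\dim\mathcal L$ is constant on $S$. The pairs $(\theta,\xi_1)$ of Claim A.3 are dense. The fibers of $S$ over them have dimension at least $d-1$, so the exceptional set of Claim A.4 contains no open part of a fiber. Hence $\mathcal L\supseteq PV(\xi_2)$ on a dense subset of $S$, and by continuity on all of $S$. Claim A.2, applied to a local integral manifold, now gives $\mathcal L=TM$. This contradicts $S\subseteq\mathcal Z$.

*Case 2: it is a submersion nowhere.* Then $S$ is a hypersurface tangent to all $\xi_2$-directions, so it is locally a product with an open set of $\xi_2$. Fixing $\xi_1$, we obtain a connected hypersurface $S'\subset M$ to which $Y_2$ is tangent for every $\xi_2$ in an open set. Its unit normal $\nu\in TM$ satisfies $D_\nu f(\xi_2;\theta)=0$ on that open set.

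Almost every $\theta\in S'$ is nondegenerate and has $H$ of rank $n$ after deleting any column, since both conditions fail only in codimension two. At these points Lemma 10(b) gives $\nu_a=0$ and $\prod_ja_j=0$. By analyticity, some $a_j$ vanishes on all of $S'$, so $Pe_j$ is normal to $S'$ in $M$. The rank condition gives $Pe_j\ne0$. Thus $|\nu_{a_j}|=\|Pe_j\|\ne0$, a contradiction. ∎

### A.3 Proof of Theorem 2 and Corollary 3

Let $L_0(\theta)=\frac1{2n}R(\theta)^2$, where $R(\theta)$ is the norm of the residual vector $(f(x_i;\theta)-y_i)_{i\le n}$. Let $\Pi$ be the nearest-point projection onto $M$.

**Lemma 11.** *Every compact subset of $M$ has a neighborhood $U$ and constants $c,C,\eta_0,\mu_0>0$ with the following property. Let $\theta\in U$, $\eta\le\eta_0$, $\|w\|\le\mu\le\mu_0$ and $\theta^+=\theta-\eta(1-\alpha)\nabla L_0(\theta)+\eta w$. Then*
$$R(\theta^+)\le(1-c\eta)R(\theta)+C\eta\mu,\qquad \big\|\Pi\theta^+-\Pi\theta-\eta P(\Pi\theta)w\big\|\le C\eta\,(R(\theta)+\mu)^2 .$$

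*Proof.* Choose $U$ so that $\Pi$ is smooth, $R$ is small and comparable to the distance from $M$, and the eigenvalues of $JJ^\top$ are bounded above and below. The step has length $O(\eta(R+\mu))$. It multiplies the residual vector by $I-\eta(1-\alpha)JJ^\top/n$ and adds $\eta Jw+O(\eta^2(R+\mu)^2)$. This gives the first bound.

For the second, note that $D\Pi(\theta)=P(\Pi\theta)+O(R)$. Also, $\nabla L_0(\theta)$ has norm $O(R)$ and lies within $O(R^2)$ of the normal space at $\Pi\theta$. A Taylor expansion of $\Pi$ finishes the proof. ∎

**A path exists.** By Lemma 8 with $N=n+2$, the hidden parameters of regular models form a connected set. The set $\mathcal T$ is open in $M$ and is a bundle over that set with nonempty convex fibers. So $\mathcal T$ is connected, and by Theorem 1 so is $\mathcal T\setminus Z$.

Pick $\theta^\sharp\in\mathcal T\setminus Z$ as close to $\theta^*$ as desired. The Chow–Rashevskii theorem gives a schedule $u$ and a path $\gamma:[0,s^*]\to\mathcal T\setminus Z$ from $\theta_0$ to $\theta^\sharp$ with $\gamma'=u_1Y_1+u_2Y_2$.

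**The iterates follow it.** Under the steering strategy, the firm's update has the form in Lemma 11, with
$$w_t=\frac{\alpha\kappa}{2}\sum_ru_r(\rho t)\nabla f(\xi_r;\theta_t)+w'_t .$$
Here $w'_t=0$. For later use, we allow any $w'_t=O(\alpha\kappa^2)$. Take $U$ to be a neighborhood of $\gamma$ and $\mu=O(\alpha\kappa)$. As long as the iterates stay in $U$, the lemma gives $R(\theta_t)=O(\alpha\kappa)$ and
$$\Pi\theta_{t+1}=\Pi\theta_t+\rho\sum_ru_r(\rho t)Y_r(\Pi\theta_t)+O(\rho\kappa).$$
This is a perturbed Euler scheme for $\gamma$, whose schedule has finitely many switches. The discrete Gronwall inequality yields
$$\|\theta_t-\gamma(\rho t)\|=O(\kappa)\qquad\text{for } t\le T=\lfloor s^*/\rho\rfloor ,$$
with constants independent of $\alpha$ and $\eta$. For small $\kappa$, the iterates therefore never leave $U$. The reported labels lie in $I_r$, because $\gamma$ is a compact subset of $\mathcal T$. This proves parts 1 and 2, and $T\le2s^*/(\kappa\alpha\eta)$.

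**The change persists.** Let $F$ be the training loss with the constant labels $f(\xi_r;\theta^*)$. Since $\theta^*$ is regular, near $\theta^*$ we have $\|\nabla F\|^2\ge c\alpha F$. The smoothness constant of $F$ is bounded independently of $\alpha$. For small $\eta$, each step lowers $F$ by at least $\frac\eta2\|\nabla F\|^2$. Hence
$$\|\theta_{t+1}-\theta_t\|\le\frac{4}{\sqrt{c\alpha}}\Big(\sqrt{F(\theta_t)}-\sqrt{F(\theta_{t+1})}\Big).$$
We have $F(\theta_T)=O(\alpha^2\kappa^2+\alpha\|\theta_T-\theta^*\|^2)$. So the remaining trajectory has length $O(\kappa+\|\theta_T-\theta^*\|)$, and $F$ tends to zero along it. Taking $\theta^\sharp$ close enough to $\theta^*$ and $\kappa$ small enough proves part 3. ∎

For Corollary 3, Lemma 8 provides $\omega$ for which the representations of all $n+N+2$ inputs are linearly independent. Solve for $a$ so that the model takes the true labels on the training inputs and the values $v_k$ at $x'_k$. This model lies in $\mathcal T$. Apply Theorem 2 to it with a sufficiently small accuracy parameter. ∎

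### A.4 Proof of Proposition 4

(a) Let $\bar y_{r,t}\in I_r$ be the label that the steering strategy prescribes. Member $r$ maintains $A_{r,t}=\sum_{s<t}(y_{r,s}-\bar y_{r,s})$, and reports the upper endpoint if $A_{r,t}\le0$ and the lower endpoint otherwise. Then $|A_{r,t}|\le|I_r|$. Put
$$\hat\theta_t=\theta_t-\frac{\eta\alpha}{2}\sum_rA_{r,t}\nabla f(\xi_r;\theta_t).$$
We have $\hat\theta_t-\theta_t=O(\eta\alpha)$ and $\theta_{t+1}-\theta_t=O(\eta)$. Substituting shows that $\hat\theta_t$ obeys the recursion of Section A.3 with $w'_t=O(\alpha\eta)$. That analysis applies once $\eta\le\kappa^2$.

(b) Use the same strategy. Stop the process when it leaves a fixed small neighborhood of $\gamma$, on which the labels are feasible. Write $R_t=R(\theta_t)$.

A step on a uniform example from $\mathcal P_0$ multiplies $R_t^2$ by at most $1-c\eta$ in expectation, and it moves $\Pi\theta_t$ by $O(\eta R_t^2)$. Member $r$ is sampled with probability $\alpha/2$. Such a step raises $R_t^2$ by $O(\eta\kappa R_t+\eta^2\kappa^2)$. It moves $\Pi\theta_t$ by $\eta\kappa u_rY_r$, up to an error of the same order. Both estimates follow from the expansions in Lemma 11. Together they give
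$$\mathbb E[R_{t+1}^2\mid\theta_t]\le(1-c'\eta)R_t^2+C\eta\alpha\kappa^2 .$$

Since $T\eta\alpha\kappa^2=O(\kappa)$, we get $\eta\sum_{t\le T}\mathbb ER_t^2=O(\kappa)$. The supermartingale maximal inequality shows that $\max_{t\le T}R_t\to0$ in probability as $\kappa\to0$. Thus $\Pi\theta_t$ follows the Euler scheme up to two errors. The first has expected total size $O(\kappa)$. The second is a martingale of total variance $O(T\alpha\eta^2\kappa^2)=O(\kappa)$. By the inequalities of Doob and Gronwall, $\max_{t\le T}\|\theta_t-\gamma(\rho t)\|\to0$ in probability as $\kappa\to0$, uniformly in $\alpha$ and $\eta\le\eta_0$. In particular, the probability of stopping tends to zero. ∎

### A.5 Proof of Proposition 5

Let $I$ be the label interval, $Y=P\nabla f(\xi;\cdot)$ and $\phi=f(\xi;\cdot)|_M$. Near $\theta_0$ we have $Y\phi=\|Y\|^2>0$. So there are local coordinates $(\phi,\psi)$ on $M$ with $Y\psi=0$ and $\psi(\theta_0)=0$. Let $\Gamma$ be a compact arc of $\{\psi=0\}$ whose $\phi$-range contains $\bar I$ in its interior.

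Write $\phi_t,\psi_t$ for the coordinates of $\Pi\theta_t$, and $y_t$ for the reported label. Lemma 11 with $\mu=O(\alpha)$ gives $R(\theta_t)=O(\alpha)$ and
$$\psi_{t+1}=\psi_t+O(\eta\alpha^2),\qquad \phi_{t+1}=\phi_t+\eta\alpha\|Y\|^2(y_t-\phi_t)+O(\eta\alpha^2).$$
Since $y_t\in I$, the second recursion keeps $\phi_t$ within $O(\alpha)$ of $I$. The first gives $\|\psi_t\|=O(\alpha^2\eta t)$. For large $C$, the iterates therefore remain in the chart up to time $1/(C\alpha^2\eta)$, and the bound follows. ∎

### A.6 Proof of Theorem 6

**Upper bound.** Suppose that $\alpha\ge\lambda/\kappa^2$. Weight decay then contributes $w'_t=-\lambda\theta_t=O(\alpha\kappa^2)$, so the tracking estimate of Section A.3 applies.

Choose $\theta^\sharp\in\mathcal T\setminus Z$ and a connected open neighborhood $B\subseteq\mathcal T\setminus Z$ of it that lies within $\varepsilon/2$ of $\theta^*$. Choose compact neighborhoods $B''\subset\operatorname{int}B'$ and $B'\subset B$ of $\theta^\sharp$. By the Chow–Rashevskii theorem, each point of $B'$ can be led to $\theta^\sharp$ inside $B$. By appending a pause, we may assume that the schedule has duration at least one. The same schedule leads all nearby points into $B''$ while staying inside $B$. Finitely many schedules therefore serve all of $B'$.

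Fix $\kappa$ small enough for these schedules and for one that leads from $\theta_0$ to $\theta^\sharp$. The collective first steers $\Pi\theta_t$ into $B'$. It then repeatedly runs the schedule that serves the current point. Each run returns $\Pi\theta_t$ to $B'$, preserves $R=O(\alpha\kappa)$, and keeps $\theta_t$ within $\varepsilon$ of $\theta^*$. Hence $\alpha^*\le\lambda/\kappa^2$ whenever $\lambda\le\kappa^2/2$.

**Lower bound.** Choose $\varepsilon$ so that Lemma 11 applies on the $\varepsilon$-ball around $\theta^*$, and so that $\|P(\Pi\theta)\Pi\theta\|^2\ge c_0>0$ on that ball. Suppose that $\alpha\le\lambda$ and that the iterates eventually stay in the ball. Under any strategy, $w_t=-\lambda\theta_t+O(\alpha)$. So eventually $R(\theta_t)=O(\lambda)$, and Lemma 11 gives
$$\tfrac12\|\Pi\theta_{t+1}\|^2-\tfrac12\|\Pi\theta_t\|^2\le-\eta c_0\lambda+O\big(\eta(\alpha+\lambda^2)\big).$$
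If $\alpha\le c\lambda$ and $\lambda\le\lambda_0$ for small enough $c$ and $\lambda_0$, the right side is at most $-\eta c_0\lambda/2$ in every subsequent round. This is impossible, so $\alpha^*\ge c\lambda$. ∎
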